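# Composite multi-objective multiplier rules by a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Lagrangian necessary conditions of Jeyakumar and Yang for weakly efficient solutions of multi-objective programs with finitely many inequality constraints and a convex set constraint. Each objective and constraint function is a locally Lipschitz function on $\mathbb R^n$ composed with a Gâteaux differentiable map. Separating the origin from one finite dimensional convex set gives the multipliers, the subgradients and complementary slackness together, without any subdifferential calculus. For convex outer functions, positive objective multipliers and inner maps satisfying a null space condition, the sufficiency and weak duality theorems are read from one inequality.

*Key words:* Composite functions, Fritz John conditions, weak efficiency, Clarke subdifferential, separation.

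## 1. Introduction

This note concerns the vector program

$$\text{(P)}\qquad \begin{aligned}&\text{V-minimize}\quad (f_1(F_1(x)),\dots,f_p(F_p(x)))\\ &\text{subject to}\quad x\in C,\quad g_j(G_j(x))\le 0,\quad j=1,\dots,m.\end{aligned}$$

Here $C$ is a convex subset, not necessarily closed, of a real normed space $X$. The functions $f_i,g_j:\mathbb R^n\to\mathbb R$ are locally Lipschitz, and $F_i,G_j$ map $X$ into $\mathbb R^n$.

Jeyakumar and Yang [8, Theorem 2.1], extending the scalar result of Jeyakumar [7], proved a multiplier rule of Fritz John type for (P) when $X$ is a Banach space and the inner maps are locally Lipschitz and Gâteaux differentiable. This is the theorem whose proof we simplify. The inner maps need not be strictly differentiable, so applying Clarke's multiplier rule [2] to the compositions gives less.

**Example 1.1.** Let $F(x)=x+x^2\sin(1/x)$ on $\mathbb R$, with $F(0)=0$. The Clarke subdifferential of $F$ at $0$ is $[0,2]$, so Clarke's rule does not exclude $0$ as a minimizer. The rule of [8] does, since $F'(0)=1$.

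The proof in [8] starts from a chain rule inequality of [7] and sets the inactive constraints aside. It then uses duality in two stages. A theorem of the alternative for sublinear functions gives the scalar multipliers. Convex analysis on $X$ then gives the subgradients, through the optimality condition over a convex set, the sum rule, and the subdifferential of each upper convex approximation.

The other routes known to us also need several stages. The Michel–Penot multiplier rules of Ioffe [6] and Ye [13] are substantial theorems, and must still be combined with a scalarization and a chain rule. Bachir and Lyu [1] obtain scalar multipliers on an open set from a generalized Farkas lemma. Their conclusion is an inequality between directional derivatives, from which subgradients have yet to be extracted, for instance by a Mazur–Orlicz theorem as in Simons [11, Corollary 5.2]. Closest in form to our argument is that of Yilmaz [14, Section 4]. He removes the inactive constraints and uses one supporting hyperplane, but treats a differentiable scalar problem on an open set, where there are no subgradients to find.

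We show that one hyperplane is enough for the whole of (P). We perturb the argument of each outer function as well as its value. The normal to the hyperplane then consists of the multipliers and the correspondingly weighted subgradients. The second stage of duality disappears, and so does the distinction between active and inactive constraints.

The ingredients are classical. Separation in a space of function values is used by Fan, Glicksberg and Hoffman [3] and in Giannessi's image space approach [5]. Perturbation of arguments comes from Fenchel duality [10, Section 31]. Keeping the constraint values in the linearized system is familiar from Topkis and Veinott [12]. The Lipschitz estimate along a ray is the one behind the inequality of [7]. Our contribution is to combine these so that no intermediate theorem is needed.

Section 2 contains the complete proof of the multiplier rule. Sections 3 and 4 are supplementary: they condense the proofs of sufficiency and weak duality in [8] into one inequality. Two examples explain why strict positivity of the objective multipliers and strong duality, in the forms asserted in [8], are not claimed here. We do not treat the scalarization results of [8].

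## 2. Weakly efficient solutions and necessary conditions

We list objectives and constraints together. Put $r=p+m$ and

$$(\varphi_i,H_i)=(f_i,F_i),\qquad(\varphi_{p+j},H_{p+j})=(g_j,G_j),\qquad h_k=\varphi_k\circ H_k .$$

A feasible point $a$ is *weakly efficient* if no feasible $x$ has $h_i(x)<h_i(a)$ for all $i\le p$. A map $H$ is *Gâteaux differentiable* at $a$ if there is a continuous linear map $H'(a)$ such that $H(a+td)=H(a)+tH'(a)d+o(t)$ as $t\downarrow0$, for each $d\in X$. We write $(C-a)^+$ for the set of continuous linear functionals that are nonnegative on $C-a$.

For a locally Lipschitz $\varphi:\mathbb R^n\to\mathbb R$, Clarke's derivative and subdifferential are defined by

$$\varphi^0(b;y)=\limsup_{b'\to b,\ t\downarrow0}\frac{\varphi(b'+ty)-\varphi(b')}{t},\qquad \partial^0\varphi(b)=\{v\mid v^{\mathrm T}y\le\varphi^0(b;y)\ \ \forall y\in\mathbb R^n\}.$$

Besides these definitions, we use only two textbook facts.

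- The function $\varphi^0(b;\cdot)$ is finite and sublinear, and $\partial^0\varphi(b)$ is nonempty [2, Propositions 2.1.1 and 2.1.2].
- If $S\subset\mathbb R^N$ is nonempty and convex and $0\notin S$, then some nonzero linear functional is nonnegative on $S$ [10, Theorem 11.3].

The following statement contains [8, Theorem 2.1]. It does not require $X$ to be complete or the inner maps to be Lipschitz.

**Theorem 2.1.** *Let $a$ be weakly efficient for* (P), *where $C$ is convex, $f_i,g_j$ are locally Lipschitz, and $F_i,G_j$ are Gâteaux differentiable at $a$. Then there are $\tau_1,\dots,\tau_p,\lambda_1,\dots,\lambda_m\ge0$, not all zero, such that $\lambda_jg_j(G_j(a))=0$ for every $j$ and*

$$0\in\sum_{i=1}^p\tau_i\,\partial^0f_i(F_i(a))F_i'(a)+\sum_{j=1}^m\lambda_j\,\partial^0g_j(G_j(a))G_j'(a)-(C-a)^+. \tag{1}$$

**Proof.** Subtracting a constant from each $f_i$, we may assume that $h_i(a)=0$ for $i\le p$. Then $c_k:=h_k(a)\le0$ for all $k$, and no point of $C$ makes all of $h_1,\dots,h_r$ negative. Write $A_k=H_k'(a)$ and $\sigma_k=\varphi_k^0(H_k(a);\cdot)$, and let

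$$S=\bigl\{(z_k,s_k)_{k=1}^r\in(\mathbb R^n\times\mathbb R)^r\ \bigm|\ \exists\, d\in C-a:\ s_k>c_k+\sigma_k(A_kd-z_k)\ \text{ for all }k\bigr\}.$$

This set is nonempty, and it is convex because $C$ and the $\sigma_k$ are convex.

Suppose that $0\in S$, so that some $d\in C-a$ has $c_k+\sigma_k(A_kd)<0$ for all $k$. For $0<t\le1$ we have $a+td\in C$. Using in turn the Lipschitz property of $\varphi_k$, the definition of $\sigma_k$, and $c_k\le tc_k$, we get

$$\begin{aligned}h_k(a+td)&=\varphi_k(H_k(a)+tA_kd)+o(t)\\ &\le c_k+t\sigma_k(A_kd)+o(t)\ \le\ t\,[c_k+\sigma_k(A_kd)]+o(t).\end{aligned}$$

Thus every $h_k(a+td)$ is negative for small $t>0$, which is impossible. Hence $0\notin S$.

By separation, there is a nonzero vector $(w_k,\theta_k)_{k=1}^r$ with $\sum_k(w_k^{\mathrm T}z_k+\theta_ks_k)\ge0$ on $S$. Each $s_k$ can be increased freely, so $\theta_k\ge0$. Given $d\in C-a$ and $y_1,\dots,y_r\in\mathbb R^n$, take $z_k=A_kd-y_k$ and let $s_k\downarrow c_k+\sigma_k(y_k)$. This gives

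$$\sum_k\theta_kc_k+\sum_kw_k^{\mathrm T}A_kd+\sum_k\bigl[\theta_k\sigma_k(y_k)-w_k^{\mathrm T}y_k\bigr]\ \ge\ 0. \tag{2}$$

We read the conclusion from the three sums.

(a) Take $d=0$ and all $y_k=0$. Then $\sum_k\theta_kc_k\ge0$. No term is positive, so $\theta_kc_k=0$ for every $k$.

(b) Take all $y_k=0$ and let $d$ vary. By (a), $\sum_kw_k^{\mathrm T}A_k\in(C-a)^+$.

(c) Take $d=0$ and let one $y_k$ vary, the others being zero. By (a), $w_k^{\mathrm T}y\le\theta_k\sigma_k(y)$ for all $y\in\mathbb R^n$. If $\theta_k>0$, this says that $w_k/\theta_k\in\partial^0\varphi_k(H_k(a))$. If $\theta_k=0$, it forces $w_k=0$. So $w_k\in\theta_k\,\partial^0\varphi_k(H_k(a))$ in both cases, and the $\theta_k$ cannot all vanish.

Put $(\tau,\lambda)=\theta$. Then (a) is complementary slackness, and (b) and (c) give (1). □

**Remark 2.1.** The proof works unchanged for any finite sublinear $\sigma_k$ that bounds the upper Dini derivative of $\varphi_k$ at $H_k(a)$ from above. In particular, (1) holds with the smaller Michel–Penot subdifferentials [9] of $f_i$ and $g_j$.

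The generalized Slater condition of [8] asks for some $d\in\operatorname{cone}(C-a)$ with $v^{\mathrm T}G_j'(a)d<0$ whenever $g_j(G_j(a))=0$ and $v\in\partial^0g_j(G_j(a))$. It ensures $\tau\ne0$, since otherwise the functional in (b) would be negative at $d$. The discussion after Theorem 2.1 in [8] further asserts that all the $\tau_i$ can then be chosen positive. That assertion is not part of the theorem, and it can fail.

**Example 2.1.** Let $X=C=\mathbb R$, let every inner map be the identity, and take $f_1(y)=y$, $f_2(y)=y^2$ and $g_1\equiv-1$. The point $a=0$ is weakly efficient, and the Slater condition holds because no constraint is active. But (1) reads $\tau_1=0$.

## 3. Sufficient conditions for convex composite programs

From now on, $f_i,g_j$ are convex and $F_i,G_j$ are Gâteaux differentiable. Then $\partial^0\varphi_k$ is the subdifferential of convex analysis [2, Proposition 2.2.7]. The computation below is that of [8], arranged so that it is done only once.

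We say that $x$ *dominates* $u$ if $h_i(x)\le h_i(u)$ for all $i\le p$, with at least one strict inequality. A feasible point $u$ is *efficient* if no feasible point dominates it. It is *properly efficient* [4] if, in addition, there is $M>0$ such that, whenever $x$ is feasible and $h_i(x)<h_i(u)$ with $i\le p$, some $l\le p$ satisfies

$$h_i(u)-h_i(x)\le M\,[h_l(x)-h_l(u)].$$

Following [8], a pair $(x,u)$ of points of $C$ satisfies the *generalized null space condition* if there are $\alpha_1,\dots,\alpha_r>0$ and $\mu\in C-u$ with

$$H_k(x)-H_k(u)=\alpha_kH_k'(u)\mu,\qquad k=1,\dots,r. \tag{GNC}$$

Call $(u,\tau,\lambda)$ *dual feasible* if $u\in C$, all $\tau_i>0$, all $\lambda_j\ge0$, all $\lambda_jg_j(G_j(u))\ge0$, and (1) holds with $a=u$. When $u$ is feasible for (P), these are exactly the conditions (KT) of [8].

For such a triple, put $\theta=(\tau,\lambda)$ and choose $v_k\in\partial^0\varphi_k(H_k(u))$ with $\sum_k\theta_kv_k^{\mathrm T}H_k'(u)\in(C-u)^+$. If $x$ is feasible and $(x,u)$ satisfies (GNC), then

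$$\sum_{i=1}^p\frac{\tau_i}{\alpha_i}[h_i(x)-h_i(u)]\ \ge\ \sum_{k=1}^r\frac{\theta_k}{\alpha_k}[h_k(x)-h_k(u)]\ \ge\ \sum_{k=1}^r\theta_kv_k^{\mathrm T}H_k'(u)\mu\ \ge\ 0. \tag{3}$$

The first inequality holds because $\theta_kh_k(x)\le0\le\theta_kh_k(u)$ for $k>p$. The second is the subgradient inequality combined with (GNC).

**Theorem 3.1** (cf. [8, Theorems 3.1 and 3.2]). *Let $f_i,g_j$ be convex and $F_i,G_j$ Gâteaux differentiable. Suppose that $u$ is feasible for* (P), *that $(u,\tau,\lambda)$ is dual feasible, and that $(x,u)$ satisfies* (GNC) *for every feasible $x$. Then $u$ is efficient. If one can always take $\alpha_1=\dots=\alpha_p=1$, then $u$ is properly efficient.*

**Proof.** A feasible point dominating $u$ would make the left side of (3) negative, so $u$ is efficient.

For the second assertion we use Geoffrion's argument [4]. Let $x$ be feasible with $h_i(x)<h_i(u)$ for some $i\le p$, and put $\delta=\max_{l\le p}[h_l(x)-h_l(u)]$. By (3),

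$$0<\tau_i[h_i(u)-h_i(x)]\le\delta\sum_{l\ne i}\tau_l.$$

Hence $\delta>0$, and $M=\sum_l\tau_l/\min_l\tau_l$ has the required property. □

## 4. Weak duality for convex composite programs

The dual problem of [8] is

$$\text{(D)}\qquad\text{V-maximize}\quad(h_1(u),\dots,h_p(u))\quad\text{over all dual feasible }(u,\tau,\lambda).$$

**Theorem 4.1** (cf. [8, Theorem 4.1]). *Let $f_i,g_j$ be convex and $F_i,G_j$ Gâteaux differentiable. If $x$ is feasible for* (P), *$(u,\tau,\lambda)$ is feasible for* (D), *and $(x,u)$ satisfies* (GNC), *then $x$ does not dominate $u$.*

**Proof.** Otherwise the left side of (3) would be negative. □

Theorem 4.2 of [8] asserts that, under the Slater condition and (GNC), a properly efficient solution of (P) yields a properly efficient solution of (D). With $\tau$ a variable of (D), as it is there, this fails even for convex programs.

**Example 4.1.** In Example 2.1 the Slater condition holds everywhere, and (GNC) holds with all $\alpha_k=1$ and $\mu=x-u$. For every $u<0$ the triple $(u,(-2u,1),0)$ is dual feasible. In particular, $a=-1$ is properly efficient for (P) by Theorem 3.1.

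In (D), moving from $a$ to $u<-1$ gains $u^2-1$ in the second objective and loses $-1-u$ in the first. The ratio of gain to loss is $1-u$, which is unbounded. So no triple $(a,\tau,\lambda)$ is properly efficient for (D).
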